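# On Counting Binary Subsequences and Branching Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNA synthesizer that alternates between two letters writes $\ln\phi$ nats per strand per step, where $\phi$ is the golden ratio. We determine how much more it can write when the order of the letters may depend on the data. As $t\to\infty$ and then $n\to\infty$, the number of $n$-tuples of binary strands with a common supersequence of length $t$ has exponential rate
$$n\ln\phi+\Bigl(\frac2{\sqrt5}\Bigr)^n\Bigl(1-\frac{1+o(1)}{2n\ln^2\phi}\Bigr).$$
The greedy algorithm collects asymptotically half of the second term. No scheduler that looks $o((\sqrt5/2)^n)$ letters ahead collects asymptotically more than half. In the same order of limits, the expected length per letter of a shortest common supersequence of $n$ uniformly random binary strings is $\frac32-\frac{3+o(1)}{n\ln2}(\frac{2\sqrt2}3)^n$. Both formulas come from the speed of a branching random walk.

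## I. Introduction

An array-based synthesizer grows $n$ strands together. It offers the letters of a *master lineup* $M=M_1\cdots M_t$ one by one, and each strand accepts or declines each offer. So it can produce $(x^1,\dots,x^n)$ in $t$ steps exactly when these strands have a common supersequence of length $t$. Wang and Chin [1] asked how many such tuples exist.

We study their Fibonacci case, the alphabet $\{\mathsf A,\mathsf C\}$. Their bounds place the exponential rate between $n\ln\phi-\ln2$ and $n\ln\phi+\ln2$ [1, Proposition 16 and Theorem 18]. The lower bound counts tuples from which the greedy algorithm recovers $M$. The alternating lineup alone gives $n\ln\phi$, as computed by Lenz et al. [2]. Elishco and Huleihel [3] optimize the lineup for a source, whereas here it may depend on the individual tuple.

Random strands have a separate literature. Jiang and Li [4] analyzed the greedy algorithm under the name Majority-Merge, and Dančík [5] bounded the expected length of a shortest common supersequence. Makarychev et al. [6, Theorem 3.2] showed that the best lineup saves $O(n^{-1/2})$ steps per letter over the periodic one. They work with four letters, and their union bound also applies to two. We show that the binary saving is exponentially small and find its asymptotics. For longest common subsequences, the corresponding quantity is $\Theta(n^{-1/2})$, as proved by Li, Ren, and Wen [7].

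### A. Problem statements

**Question 1.** Over two letters, how much is gained by choosing the lineup after seeing the strands?

Define the *surplus* of a counting function $F(t)$ to be $\lim_{t\to\infty}\frac1t\ln F(t)-n\ln\phi$. Every estimate of a surplus below holds for both the lower and the upper limit. Throughout, $n$ is large, and asymptotic notation refers to $n\to\infty$ unless another variable is indicated. We split Question 1 into five parts.

**Question 2.** Let $W_n(t)$ count the tuples $(M,x^1,\dots,x^n)$ in which $M$ is a common supersequence of length $t$. What is its surplus?

**Question 3.** What is the surplus of the number of tuples that the greedy algorithm finishes in $t$ steps? Does looking ahead help?

**Question 4.** On random strands, how fast can the best lineup pull ahead of the alternating one?

**Question 5.** Let $U_n(t)$ count the tuples $(x^1,\dots,x^n)$ that have a common supersequence of length $t$. What is its surplus?

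**Question 6.** How long is a shortest common supersequence of $n$ uniformly random binary strings?

Questions 2 and 5 are the binary cases of Questions 4 and 5 of [1]. Each of Sections II–VI treats the question with its number. The counting results are as follows.

| Objects counted | Surplus divided by $(2/\sqrt5)^n$ | Result |
|---|---|---|
| Tuples together with a lineup | $1\pm e^{-\Omega(n)}$ | Proposition 10 |
| Tuples alone, or unordered sets | $1-(1+o(1))/(2n\ln^2\phi)$ | Theorem 17 |
| Tuples finished by the greedy algorithm | $1/2+o(1)$ | Theorem 13 |

## II. Answering Question 2

The number of subsequences of a binary word, plus one, is an entry of Stern's diatomic array. Power sums of that array were studied by Stanley [8], and its largest entries by Lansing [9] and Paulin [10]. We use a probabilistic form of the two-by-two matrices behind it.

### A. Clocks

Following [1], let $\tau(y)$ be the time that $\mathsf{ACAC}\cdots$ needs to synthesize $y$. With the convention $y_0=\mathsf C$, a letter costs $2$ if it equals its predecessor and $1$ otherwise.

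Fix an infinite strand. Call a site $u\ge1$ a *hole* if no prefix $y$ has $\tau(y)=u$. Put $\xi(u)=+1$ at holes and $\xi(u)=-1$ elsewhere.

Set $M_0=\mathsf C$, and call step $s$ a *repeat* if $M_s=M_{s-1}$. A lineup is determined by its set of repeats. The *clock* of the strand starts at $u_0=0$ and moves by
$$u_s=\begin{cases}u_{s-1}+1+\xi(u_{s-1}+1)&\text{if $s$ is a repeat,}\\ u_{s-1}+1&\text{otherwise.}\end{cases}$$

**Lemma 7.** A prefix $y$ of the strand is a subsequence of $M_1\cdots M_s$ if and only if $\tau(y)\le u_s$.

*Proof.* Embed the strand leftmost and induct on $s$. Note that $u_s$ is odd exactly when $M_s=\mathsf A$. Write $u=u_{s-1}$.

If $u+1$ is not a hole, the next letter sits at $u+1$ and differs from $M_{s-1}$. An alternation consumes it and moves the clock to $u+1$, while a repeat changes nothing.

If $u+1$ is a hole, the next letter sits at $u+2$ and equals $M_{s-1}$. A repeat consumes it and moves the clock to $u+2$, while an alternation only passes the hole. ∎

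The *lead* of strand $j$ at time $t$ is $u^j_t-t$. The *height* $h(M)$ is the sum of the $n$ leads at the end of $M$, and
$$H_t:=\max_{M\in\{\mathsf A,\mathsf C\}^t}h(M).$$
An alternation leaves the leads unchanged. A repeat adds a vector in $\{\pm1\}^n$ to them, and we call the sum of its entries the *gain*.

### B. Random strands

Fix $0<r\le1/2$; implied constants may depend on $r$. Draw $n$ independent infinite strands in which each letter equals its predecessor with probability $r$. Put
$$\rho:=\frac{2\sqrt r}{1+r},\qquad\theta:=\frac12\ln\frac1r .$$
Each $\xi^j$ is a reversible Markov chain on the states $(-1,+1)$, with transition matrix and stationary law
$$P=\begin{pmatrix}1-r&r\\1&0\end{pmatrix},\qquad\pi(x)=\tfrac12\rho e^{-\theta x}.$$
The eigenvalues of $P$ are $1$ and $-r$, and diagonalizing gives
$$|P^a(x,y)/\pi(y)-1|\le r^{a-1}.\tag{1}$$
The joint law of the $\xi^j$ has density between $2^{-n}$ and $2^n$ with respect to the stationary one. We may therefore switch between the two when computing rates in $t$.

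A sum of $n$ independent stationary signs equals $k$ with probability
$$\nu(k)=\rho^ne^{-\theta k}\,2^{-n}\binom n{(n+k)/2}.\tag{2}$$

For counting we take $r=\phi^{-2}$, so that $\rho=2/\sqrt5$ and $\theta=\ln\phi$. Since $1-r=\phi^{-1}$, a strand then begins with $y$ with probability $\phi^{-\tau(y)}$.

**Lemma 8.** Let $r=\phi^{-2}$. Then $W_n(t)$ is within a factor $\phi^{2n}$ of $\phi^{nt}\sum_M\mathbb E\phi^{h(M)}$, and
$$U_n(t)\le(t+1)^n\phi^{nt}\,\mathbb E\phi^{H_t}.$$

*Proof.* The size of a set of words equals $\mathbb E\sum_y\phi^{\tau(y)}$, where $y$ ranges over the prefixes of a random strand that lie in the set. For the set of subsequences of $M$, Lemma 7 puts the sum between $\phi^{u_t-1}$ and $\phi^{u_t+2}$. Taking expectations and then $n$th powers proves the first claim.

For the second, use the same identity for tuples. At most $(t+1)^n$ tuples of prefixes contribute, and each has $\sum_j\tau(y^j)\le nt+H_t$. ∎

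### C. Summing over lineups

**Lemma 9.** Let the chains be stationary, let $z\ge1$ be a constant, and let $0\le\delta\le1/(n\theta)$. Uniformly in $t$ and in the weights $z_1,\dots,z_t\in[1,z]$,
$$\sum_M\Bigl(\prod_{s\text{ a repeat}}z_s\Bigr)\mathbb Ee^{(\theta+\delta)h(M)}\le\exp\Bigl((1+e^{-\Omega(n)})(\rho\cosh\delta)^n\sum_{s=1}^tz_s\Bigr).$$

*Proof.* Put $\beta=\theta+\delta$, and track the state $\xi(u_s+1)$ of one strand. Then $\mathbb Ee^{\beta(u_t-t)}=\pi A_1\cdots A_t\mathbf 1$. Here $A_s=P$ at an alternation, and at a repeat $A_s$ is
$$Q_\beta=\begin{pmatrix}e^{-\beta}&0\\e^\beta(1-r)&e^\beta r\end{pmatrix}.$$

Group the repeats into *clusters* by joining consecutive repeats at distance at most $n$. The *weight* of a cluster is the product above for a lineup containing only that cluster. By (1), the product for $M$ is at most the product of its cluster weights, each multiplied by $1+r^{n-1}$. A single repeat has weight $\rho\cosh\delta$.

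For larger clusters, first take $\delta=0$. Conjugating by $\operatorname{diag}(1,\sqrt r)$ turns $P$ into $\hat P$ and $Q_\theta$ into $X\hat P$, where
$$\hat P=\begin{pmatrix}1-r&\sqrt r\\\sqrt r&0\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The unit vector $\mathbf e=(1,\sqrt r)^\top/\sqrt{1+r}$ satisfies $\hat P\mathbf e=\mathbf e$ and $\mathbf e^\top X\mathbf e=\rho$. A cluster of $b\ge2$ repeats with gaps $a_1,\dots,a_{b-1}\ge1$ has weight
$$\mathbf e^\top X\hat P^{a_1}X\cdots\hat P^{a_{b-1}}X\mathbf e.$$
We bound this in two ways.

- It is at most $\rho_2:=\rho^2+(1-\rho^2)r^2$. For $b=2$, it equals $\rho^2+(1-\rho^2)(-r)^{a_1}$. For $b\ge3$, use Cauchy–Schwarz, $\|\hat P^aX\mathbf e\|^2\le\rho_2$, and $\|X\|=\|\hat P\|=1$. Moreover $\rho_2<\rho$, because $(1+\rho)r^2\le r<\rho$.
- It is at most $\kappa^{b/2}$, where $\kappa:=\|\hat PX\hat P\|$. To see this, insert $\hat P$ at both ends and pair up the $b+1$ powers of $\hat P$. Moreover $\kappa<1$, because $\hat P$ preserves the norm only of multiples of $\mathbf e$, and $X\mathbf e$ is not such a multiple.

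Restoring $\delta$ multiplies the weight by at most $e^{b\delta}$. There are $n^{b-1}$ choices of gaps. So, for $n$ strands, the clusters with $b\ge2$ that begin at a given step contribute at most
$$2\sum_{b\ge2}(nze^{1/\theta})^b\min(\rho_2,\kappa^{b/2})^n\le n^{O(1)}\rho_2^n\le\rho^ne^{-\Omega(n)}.$$
Letting a cluster begin at each step with no compatibility constraint bounds the whole sum by $\prod_s\bigl(1+(1+e^{-\Omega(n)})z_s(\rho\cosh\delta)^n\bigr)$. ∎

**Proposition 10.** The surplus of $W_n$ is $(2/\sqrt5)^n(1\pm e^{-\Omega(n)})$.

*Proof.* Lemmas 8 and 9 give the upper bound. For the lower bound, put $a=\lfloor\rho^{-n/2}\rfloor$ and cut time into intervals of length $a+n$. Allow at most one repeat per interval, among its first $a$ steps. By (1), each interval contributes a factor of at least $1+a\rho^n(1-r^{n-1})^n$. ∎

## III. Answering Question 3

A *scheduler with look-ahead $\ell\ge1$* chooses each $M_s$ deterministically. It may use the past and the next $\ell$ letters of every strand, or all remaining letters of a strand that has fewer. Its surplus is that of the number of tuples it finishes within $t$ steps. The greedy algorithm has $\ell=1$ and offers the most common next letter, with any fixed rule for ties.

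### A. Two lemmas

From here on, $K:=n^{2/3}$. One repeat has gain near zero with probability about $\rho^n$. The next lemma says that a second such event costs a further exponential factor, provided enough of the sites read are different.

**Lemma 11.** Let the chains be stationary. Put $k=\sum_j\xi^j(u^j)$ and $k'=\sum_j\xi^j(v^j)$, where the sites are fixed and $u^j\ne v^j$ for at least $n/10$ indices $j$. Then
$$\Pr(k\ge-K,\ k'\ge-K)\le\rho^ne^{-\Omega(n)}.$$

*Proof.* Reweight the law by the density $e^{\theta k}/\rho^n$. The strands stay independent, and each $\xi^j(u^j)$ becomes a fair sign. By reversibility, the new mean of $\xi^j(v^j)$ is
$$-\frac{1-r}{1+r}\bigl(1-(-r)^{|u^j-v^j|}\bigr).$$
This is never positive, and it is at most $-(1-r)^2$ when $u^j\ne v^j$. By Hoeffding's inequality [11], the event $k'\ge-K$ now has probability $e^{-\Omega(n)}$. On the event $k\ge-K$, undoing the reweighting multiplies probabilities by at most $\rho^ne^{\theta K}$. ∎

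**Lemma 12.** Let $r=\phi^{-2}$ and $\lambda\ge0$. Let $h_t$ be the height that a scheduler reaches at time $t$ on infinite random strands.

(a) If $\mathbb E\phi^{h_t}\le e^{\lambda t+o(t)}$, its surplus is at most $\lambda$.

(b) Suppose it finishes in a bounded number of steps whenever every strand has at most $\ell$ letters left. If $\mathbb E\phi^{h_t}\ge e^{\lambda t-o(t)}$, its surplus is at least $\lambda$.

*Proof.* (a) Cut a finished tuple at the first time $s$ at which some strand has fewer than $\ell$ letters left. On random infinite strands, the same tuple $y$ of synthesized prefixes arises at time $s$ with probability at least $\phi^{-\sum_j\tau(y^j)-2n\ell}$. On that event, $ns+h_s\ge\sum_j\tau(y^j)$. So there are at most $\phi^{2n\ell+ns}\mathbb E\phi^{h_s}$ choices of $y$.

There are at most $n2^\ell U_{n-1}(t-s)$ choices for the remaining letters. By Proposition 10, the rate of $U_{n-1}\le W_{n-1}$ is below $n\ln\phi$. Now sum over $s$.

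(b) Let $y$ consist of the letters synthesized by time $t$ together with the next $\ell$ letters of each strand. Then $\sum_j\tau(y^j)\ge nt+h_t$, and each value of $y$ has probability at most $\phi^{-\sum_j\tau(y^j)}$. Hence $y$ takes at least $\phi^{nt}\mathbb E\phi^{h_t}$ values. Given any of them as input, the scheduler finishes within a bounded number of steps after time $t$. ∎

### B. The factor one half

**Theorem 13.** The greedy algorithm has surplus $(\frac12+o(1))(2/\sqrt5)^n$. Every scheduler with look-ahead $\ell=o((\sqrt5/2)^n)$ has surplus at most $(\frac12+o(1))(2/\sqrt5)^n$.

*Proof of the lower bound.* Take $r=\phi^{-2}$. The greedy algorithm repeats when the gain is positive and alternates when it is negative, so its height never decreases.

Consider a block of $n^2$ steps that begins with clocks $u^j$, and condition on the states read in earlier steps. The signs $\xi^j(u^j+1)$ are independent, and each is $+1$ with probability at most $r<1/2$. Put $k_s=\sum_j\xi^j(u^j+s)$. The increase $\Delta h$ of the height in this block satisfies
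$$\phi^{\Delta h}\ge1+\sum_{2n<s\le n^2}(\phi^{k_s}-1)\,\mathbf 1[\,0<k_s\le K\text{ and }k_{s'}<0\text{ for all }s'<s\,].$$
Without the conditions on $s'$, each summand has mean $(\frac12-o(1))\rho^n$, by (1) and (2).

For each $s'<s$ we have $\Pr(k_s>0,\,k_{s'}\ge0)\le\rho^ne^{-\Omega(n)}$. If $s'>n$, this follows from (1) and Lemma 11. If $s'\le n$, then $k_{s'}\ge0$ has probability $e^{-\Omega(n)}$, and given this event, $k_s>0$ has probability at most $2\rho^n$.

The conditions on $s'$ thus cost each summand at most $n^2\phi^K\rho^ne^{-\Omega(n)}=o(\rho^n)$. So each block multiplies $\mathbb E\phi^{h_t}$ by at least $1+(\frac12-o(1))n^2\rho^n$. Apply Lemma 12(b).

*Proof of the upper bound.* Fix $0<\eta\le1/4$. Cut time into blocks of length $t_1=\lfloor\eta\rho^{-n}\rfloor$, separated by buffers of length $2\ell+n$. Call a buffer *clean* if it contains no repeat. The clean buffers cut the lineup into *segments*.

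Fix which buffers are to be clean. When a buffer begins, the scheduler has seen no site more than $2\ell$ beyond a clock. By (1), the sites more than $2\ell+n$ beyond the clocks have conditional density at most $1+o(1)$ with respect to the stationary law. If the buffer is clean, the next segment reads only those sites. So we can bound the segments successively, each by the stationary mean of a quantity that does not involve the scheduler.

For a segment made of one block, use
$$\phi^{\Delta h}\le1+\sum_M\phi^{h(M)}\mathbf 1[h(M)>0],$$
where $M$ ranges over the repeat patterns of the block. By Lemma 9, $\sum_M\mathbb E\phi^{h(M)}\le e^\eta+o(1)$. The alternating pattern contributes $1$ to this sum. By (2), single repeats of nonpositive gain contribute at least $t_1\rho^n/2$. So the segment contributes at most $e^\eta-\eta/2+o(1)\le1+\eta/2+\eta^2$.

For a segment containing $a\ge1$ buffers, sum $\phi^{h(M)}$ over all patterns with a repeat in each buffer. Apply Lemma 9 with $z_s=\eta^{-2}$ in buffers and $z_s=1$ in blocks. Since $(2\ell+n)\rho^n=o(1)$, the segment contributes at most $\eta^{2a}2^{a+1}$.

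These bounds, summed over all $a\ge0$, total at most $1+\eta/2+6\eta^2$. Summing over the choice of clean buffers shows that the rate of $\mathbb E\phi^{h_t}$ is at most
$$(\eta/2+6\eta^2)/t_1=(\tfrac12+6\eta+o(1))\rho^n.$$
Apply Lemma 12(a) and let $\eta\to0$. ∎

## IV. Answering Question 4

**Theorem 14.** Fix $0<r\le1/2$. There are numbers $v_n^+$ and $v_n^-$, both of the form
$$\frac{\rho^n}\theta\Bigl(1-\frac{1+o(1)}{2n\theta^2}\Bigr),$$
such that the following hold for all large $n$.

(a) With $\beta=\theta+1/(n\theta)$, we have $\mathbb Ee^{\beta H_t}\le2^ne^{\beta v_n^+t}$ for all $t$.

(b) Some scheduler with look-ahead at most $n^5\rho^{-n}$ gives every strand a lead of at least $v_n^-t/n$ at time $t$, with probability tending to $1$ as $t\to\infty$.

### A. Upper bound

*Proof of (a).* Bound $e^{\beta H_t}$ by $\sum_Me^{\beta h(M)}$, and apply Lemma 9 with $\delta=1/(n\theta)$. It remains to note that
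$$\frac{\cosh^n\delta}{\theta+\delta}=\frac1\theta\Bigl(1+\frac1{2n\theta^2}-\frac1{n\theta^2}+O(n^{-2})\Bigr).\qquad∎$$

### B. The intuition

A repeat of gain near zero moves half of the strands forward and half backward. The height hardly changes, but the strands are realigned and meet new opportunities to repeat. Taking or declining such a repeat is therefore a branching event.

If different alignments were independent, the heights would form a branching random walk. The Hammersley–Kingman–Biggins formula [12] would give its speed as $\min_\beta(\rho\cosh(\beta-\theta))^n/\beta$, which matches (a).

In fact all branches read the same $n$ strands, and two branches can return to the same alignment. We use a second moment over paths confined near a line, a standard method that goes back to Bramson [13]. By the calculation of Brunet and Derrida [14], confinement to width $w$ should cost a fraction of order $n/w^2$ of the speed, so we need $w\gg n$. Our pair estimates lose a factor $e^{O(w)}$, while long-separated branches meet with probability $n^{-\Omega(n)}$, so we need $w\ll n\ln n$. We choose $w$ between these two scales. The proof does not rely on these heuristics.

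### C. Routes

Assume for now that the chains are stationary. Set
$$m=2\lfloor n(\ln n)^{3/2}\rfloor,\quad w=n(\ln n)^{4/5},\quad R=n^3,\quad B=n^7,\quad J=\lfloor n^{1/4}\rfloor,\quad S=\lceil n^{n/20}\rceil.$$
Let $g$ be the even integer with $m\le\theta g<m+2\theta$. We will look for $R$ consecutive stages, each of which gains $g$ using $m$ repeats.

**Gains.** Call $(k_1,\dots,k_m)$ *good* if its sum is $g$ and, for every $l$,
$$|k_l|\le K\qquad\text{and}\qquad|k_1+\dots+k_l-lg/m|\le w.$$
Let $p$ be the probability that $m$ independent samples from $\nu$ are good.

Given that their sum is $g$, the $mn$ underlying signs are in uniformly random order. Hoeffding's inequality for sampling without replacement [11] then gives the first condition with probability $1-o(1)$. The $l$th centered partial sum, divided by $m-l$, is a martingale. Doob's inequality, applied from each end up to $l=m/2$, shows that the second condition fails with probability at most $4mn/w^2=o(1)$. By (2) with $mn$ in place of $n$, and Stirling's formula,
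$$p=\rho^{mn}\exp\Bigl(-\theta g-\frac{g^2}{2mn}+O(\ln n)\Bigr).$$

Let $N$ be the least integer with $\binom NmB^mp\ge1$. Then $N\ge\rho^{-n}/B$, and minimality gives
$$1\le\binom NmB^mp\le\frac N{N-m}\le1+e^{-\Omega(n)}.\tag{3}$$
Put $T:=NB\rho^n$. Taking logarithms in (3) gives $m\ln(T/m)=m/(2n\theta^2)+O(\ln n)$. Since $(\ln n)/m=o(1/n)$,
$$\frac Tm=1+\frac{1+o(1)}{2n\theta^2}.\tag{4}$$
In particular $N=e^{O(n)}$.

**Times.** A *cell* consists of $B$ consecutive steps, called *slots*, with a margin of $2n^5$ steps on each side. A *stage* consists of $N$ cells. We use $R$ stages, whose cells are numbered $1,\dots,RN$. Their total length is $t_0=RN(B+4n^5)$.

A set of $m$ cells in a stage is *regular* if every interval $I$ of cells in that stage contains at least $m|I|/N-w$ of them. By Hoeffding's inequality, the fraction of irregular sets is at most $N^2e^{-2w^2/m}\le e^{-n}$.

**Starts.** Draw $S$ vectors independently and uniformly from $\{0,-2,\dots,-2(n-1)\}^n$. They will serve as artificial initial leads.

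A *route* chooses one of the $S$ start labels, a regular set of cells in each stage, and one slot in each chosen cell. It begins with the corresponding initial leads and repeats exactly at the chosen slots. It *succeeds* if its gains are good in every stage.

The leads along a route never exceed $2n+mR\le n^5$ in absolute value. So the windows of sites that can be read in different cells are at least $2n^5$ apart. By (1), we may replace these windows by independent stationary ones, at a total variation cost below $e^{-n}$. We do so.

Let $Z$ be the number of successful routes. By (3),
$$\mu:=\mathbb EZ=S(1\pm e^{-\Omega(n)}).\tag{5}$$

### D. Pairs of routes

Two distinct routes $\gamma,\gamma'$ *split* at the first cell in which their choices differ. If their start labels differ, they split at cell $0$. We use three more terms.

- A repeat is *late* if it occurs in or after the splitting cell.
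- A cell is *shared* if both routes have a late repeat in it.
- The routes *collide* at a cell $i$, not before the split, if after cell $i$ the difference of their lead vectors has at least $0.9n$ equal coordinates. For $i=0$ this refers to the initial leads.

Fix $c\in(0,0.3)$ so that the bound in Lemma 11 is at most $\rho^ne^{-4cn}$, and put $\Lambda=\rho^{-n}e^{-cn}$.

**Lemma 15.** Fix $\gamma\ne\gamma'$, and truncate $\gamma'$ after a cell $i$ that is not before the split. Let $b$ be the number of shared cells that remain. Prescribe a gain in $[-K,K]$, of the same parity as $n$, for every repeat of $\gamma$ and every remaining late repeat of $\gamma'$. Let $\Pi$ be the product of $\nu$ over these values. Let $E$ be the event that the gains are as prescribed and there is no collision before cell $i$. Then:

(i) $\Pr(E)\le\Lambda^b\Pi$.

(ii) $\Pr(E\text{ and collision at }i)\le e^{-cn}\Lambda^b\Pi$.

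(iii) If the start labels differ, or the truncated $\gamma'$ has more than $J$ late repeats, then $e^{-cn}$ in (ii) can be replaced by $n^{-n/10}$.

*Proof.* In a cell that is not shared, at most one vector of signs is read. Call it a *solo* vector. Given the past, its entries are independent with law $\pi$. We may therefore draw the starts and all solo vectors first, independently, and then expose the shared cells in order.

At a shared cell with no earlier collision, the routes read different sites on at least $n/10$ strands. This includes the splitting cell, where the leads agree and the slots differ. By Lemma 11, the two prescribed gains $k,k'$ occur with conditional probability at most
$$\rho^ne^{-4cn}\le e^{-2cn}\Lambda\,\nu(k)\nu(k').$$
Here we used $\nu(k)=\rho^ne^{O(K)}$. This proves (i), with a spare factor $e^{-2cnb}$.

Let $Y$ be the contribution of the starts and the solo vectors to the difference of the leads after cell $i$. A collision at $i$ forces $0.9n$ coordinates of $Y$ to lie within $2b$ of one integer, for which there are $O(n^5)$ choices. Let $\chi$ be the probability of this condition on $Y$, given the solo gains. Then
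$$\Pr(E\text{ and collision at }i)\le\chi e^{-2cnb}\Lambda^b\Pi.$$

Given its gain, a solo vector is uniform on a slice of $\{\pm1\}^n$. Its density with respect to the uniform law on the cube is at most $e^{O(n^{1/3})}$. So at a cost of $e^{o(n)}$, we may replace up to $J$ solo vectors by uniform ones.

For (iii), if $b\ge J/2$, the factor $e^{-2cnb}$ suffices. Otherwise $Y$ involves either two independent starts or at least $\lceil J/2\rceil$ late solo vectors. Keep one start, or that many vectors made uniform, and condition on everything else. The coordinates of $Y$ are then independent. Each lies in a given set of $4b+1$ integers with probability $O((b+1)n^{-1/8})$. Hence
$$\chi e^{-2cnb}\le e^{O(n)}\bigl((b+1)^{0.9}e^{-2cb}\bigr)^nn^{-0.9n/8}\le n^{-n/10},$$
because $(b+1)^{0.9}e^{-2cb}$ is bounded and $0.9/8>1/10$.

For (ii), only the case of $b=0$ and equal start labels remains. The splitting cell then supplies a solo vector, and so
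$$\chi\le e^{o(n)}\Pr(\operatorname{Bin}(n,\tfrac12)\ge0.9n)\le e^{-0.32n+o(n)}.\qquad∎$$

Now fix $\gamma$. A *continuation* on an interval of cells is a list of cells, slots, and gains obtained by restricting some route with good gains to that interval. Its *mass* is $\Lambda^b\prod\nu(k)$. The product runs over its gains, and $b$ counts its cells that $\gamma$ also uses.

**Lemma 16.** The total mass of the continuations on all $RN$ cells is at most $1+e^{-\Omega(n)}$. On any given interval, it is at most $e^{O(w)}$. The total mass of all distinct continuations with at most $J$ repeats is at most $e^{o(n)}$.

*Proof.* On a given interval, the sum factors over stages.

For a complete stage, drop regularity and choose the $m$ cells uniformly. Any $a$ given cells are all chosen with probability at most $(m/N)^a$. So the mean of $\Lambda^b$ is at most $(1+\Lambda m/N)^m\le1+e^{-\Omega(n)}$. By (3), the stage contributes at most $1+e^{-\Omega(n)}$. This proves the first claim.

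An interval meets at most two stages partially. Let $I$ be such a part, and suppose it contains $a$ repeats. Regularity gives $a\ge m|I|/N-w$, and goodness gives a total gain of at least $ag/m-2w$. By (2) and $\theta g\ge m$, the sum of $\prod\nu(k)$ over the possible gains is at most $\rho^{na}e^{-m|I|/N+O(w)}$. The sum of $\Lambda^b\rho^{na}$ over all choices of cells and slots is at most
$$(1+B\rho^n)^{|I|}(1+\Lambda B\rho^n)^m\le2e^{T|I|/N}.$$
Since $T-m=O(m/n)$ by (4), the second claim follows.

For the third claim, use $\nu(k)\le\rho^ne^{\theta K}$. The mass of a single repeat, summed over all cells, slots, and gains, is at most
$$(2K+1)e^{\theta K}\rho^nB(RN+Rm\Lambda)=e^{O(K)}.$$
Lists of at most $J$ repeats therefore have total mass $e^{O(JK)}=e^{o(n)}$. ∎

### E. Lower bound

*Proof of Theorem 14(b).* We first show that some route succeeds. For a successful $\gamma$, let $Z_\gamma$ count $\gamma$ itself and the other successful routes that never collide with it. Let $C_\gamma$ be the indicator that some other successful route collides with it. Then
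$$\frac1Z\ge\frac2\mu-\frac{Z_\gamma}{\mu^2}-\frac{2C_\gamma}\mu.$$
Indeed, if $C_\gamma=0$, then $Z=Z_\gamma$ and this is the tangent inequality for $1/Z$ at $\mu$. If $C_\gamma=1$, the right side is negative. Summing over the successful $\gamma$ and taking expectations gives
$$\Pr(Z>0)\ge2-\frac{\mathbb E\sum_\gamma Z_\gamma}{\mu^2}-\frac{2\,\mathbb E\sum_\gamma C_\gamma}\mu.\tag{6}$$

For the first expectation, apply Lemma 15(i) with $i=RN$, and then Lemma 16. We separate three cases: $\gamma'=\gamma$, different start labels, and equal start labels with a later split. By (5) and $w=o(n\ln n)$,
$$\mathbb E\sum_\gamma Z_\gamma\le\mu\bigl(1+S(1+e^{-\Omega(n)})+RNe^{O(w)}\bigr)\le\mu^2(1+e^{-\Omega(n)}).$$

For the second, take a union bound over routes $\gamma'$ truncated at their first collision with $\gamma$. Suppose first that the start labels agree and $\gamma'$ has at most $J$ late repeats. Both the split and the first collision occur in cells where one of the routes has a late repeat. So each list of late repeats allows at most $(Rm+J)^2$ choices for these two cells, and we use Lemma 15(ii). In all other cases we sum freely over the start label and the two cells, and use Lemma 15(iii). By Lemma 16,
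$$\mathbb E\sum_\gamma C_\gamma\le\mu\Bigl((Rm+J)^2e^{o(n)-cn}+S(RN+1)^2e^{O(w)}n^{-n/10}\Bigr)\le\mu e^{-\Omega(n)}.$$
Thus (6) gives $\Pr(Z>0)\ge1-e^{-\Omega(n)}$.

Next we remove the artificial starts. Two clocks of equal parity on the same strand, driven by the same lineup, never cross. If they are equal they stay equal, and otherwise their distance is at least $2$ and changes by at most $2$. So the lineup of a successful route, started from zero leads, reaches height at least $Rg-2n^2$.

The scheduler works in rounds. In each round it alternates for $3n^5$ steps. It then considers all repeat patterns of length $t_0$ with at most $Rm$ repeats, and follows the lexicographically first one of largest total gain. This gain is nonnegative. In the stationary case, its mean is at least $(1-O(n^{-2}))Rg$. The rule is symmetric in the strands, so each strand receives a $1/n$ share of this mean.

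A round consults no site more than $2Rm$ beyond the clocks at which it ends. By (1), the alternating steps of the next round therefore bring the sites ahead within total variation distance $e^{-n}$ of stationarity, given all sites consulted so far. Hence, in every round, each lead changes by at most $Rm$ and has conditional mean increase at least $(1-O(n^{-2}))Rg/n$.

By Azuma's inequality and (4), statement (b) holds with
$$v_n^-=(1-O(n^{-2}))\frac{Rg}{t_0+3n^5}=(1+o(1/n))\frac{\rho^n}\theta\cdot\frac mT=\frac{\rho^n}\theta\Bigl(1-\frac{1+o(1)}{2n\theta^2}\Bigr).$$
The look-ahead needed is $t_0+Rm\le n^5\rho^{-n}$. On finite strands, we let the scheduler alternate forever once it sees the end of a strand. ∎

## V. Answering Question 5

**Theorem 17.** Over the binary alphabet, the surplus of $U_n$ is
$$\Bigl(\frac2{\sqrt5}\Bigr)^n\Bigl(1-\frac{1+o(1)}{2n\ln^2\phi}\Bigr).$$
The same holds for unordered sets of $n$ distinct strands. Some scheduler with look-ahead at most $n^5(\sqrt5/2)^n$ has a surplus of this form.

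*Proof.* Take $r=\phi^{-2}$. By Jensen's inequality and Theorem 14(a),
$$\mathbb E\phi^{H_t}\le(\mathbb Ee^{\beta H_t})^{\theta/\beta}\le2^ne^{\theta v_n^+t}.$$
By Lemma 8, the surplus is at most $\theta v_n^+$.

The scheduler of Theorem 14(b) has $\mathbb E\phi^{h_t}\ge\frac12e^{\theta v_n^-t}$ for large $t$. By Lemma 12(b), its surplus is at least $\theta v_n^-$. Every tuple it finishes within $t$ steps is counted by $U_n(t)$.

Finally, $n!$ times the number of sets lies between $U_n(t)-\binom n2U_{n-1}(t)$ and $U_n(t)$, and $U_{n-1}$ has a smaller rate than $U_n$. ∎

Comparison with Proposition 10 shows that, for large $n$, forgetting the lineup strictly lowers the growth rate. The fraction of the surplus lost is asymptotic to $1/(2n\ln^2\phi)\approx2.16/n$.

## VI. Answering Question 6

Take $n$ independent uniformly random binary strings of length $L$, and divide the expected length of their shortest common supersequence by $L$. By subadditivity, this ratio has a limit $\sigma_n$ as $L\to\infty$.

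**Theorem 18.** As $n\to\infty$,
$$\sigma_n=\frac32-\frac3{n\ln2}\Bigl(\frac{2\sqrt2}3\Bigr)^n\Bigl(1-\frac{2+o(1)}{n\ln^22}\Bigr).$$

*Proof.* Take $r=1/2$, so that $\rho=2\sqrt2/3$ and $\theta=\frac12\ln2$. View the strings $x^j$ as prefixes of infinite random strands. With probability tending to $1$ as $L\to\infty$, every $\tau(x^j)$ equals $3L/2+o(L)$.

By Lemma 7, a common supersequence of length $t$ forces $nt+H_t\ge\sum_j\tau(x^j)$. By Theorem 14(a) and Markov's inequality, $H_t\le v_n^+t+\sqrt t$ with probability tending to $1$.

Conversely, Theorem 14(b) brings all clocks to at least $(1+v_n^-/n)t$ with probability tending to $1$. The shortest length never exceeds $2L$, so both estimates pass to expectations:
$$\frac{3/2}{1+v_n^+/n}\le\sigma_n\le\frac{3/2}{1+v_n^-/n}.$$
Expanding the two sides proves the theorem. ∎

## VII. Conclusion

For two letters and large $n$, the bounds of [1] can be improved to a rate of $n\ln\phi+(1-\Theta(1/n))(2/\sqrt5)^n$ and no further. The greedy algorithm reaches only half of this surplus. The other half requires accepting repeats that lose time now in exchange for a new alignment of the strands. The look-ahead needed to do this profitably is $(\sqrt5/2)^n$, up to a polynomial factor.

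All results here let the length tend to infinity before $n$, so they do not give the constants for any particular small $n$. They also rely on Lemma 7, which is specific to the binary alphabet.
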